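# Tight Welfare Guarantees of Spectrum Caps for Use-Restricted Bands under α-Fair Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some spectrum bands may be used only in certain kinds of cells, competing service providers (SPs) can allocate bandwidth inefficiently. Chen, Berry, Honig and Subramanian showed this for two SPs and two cell tiers, and proposed spectrum caps as a subject for further study. We consider $N$ SPs, any number of tiers with separate user populations, and arbitrary use restrictions. Prices clear the market, and all users have the same $\alpha$-fair utility with $0<\alpha<1$. Suppose that no SP holds more than $1/n$ of any band, for an integer $n\le N$. For $n\ge2$, the worst-case ratio of equilibrium welfare to optimal welfare under the same restrictions is exactly

$$\Big(\frac{1+\sqrt{1-\theta}}{2}\Big)^{1-\alpha},\qquad \theta=\frac{\alpha(N-n)}{n(N-\alpha)}.$$

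We also give an exact variational formula for the uncapped case $n=1$. Its value is $12/13$ when $\alpha=1/2$ and $N$ is unrestricted, and equalizing the SPs' total holdings does not improve it. Finally, we show that the effect of a cap depends on the number of tiers $K$. For fixed $\alpha$, unrestricted $N$ and $n\to\infty$, the worst-case relative loss is asymptotic to $\alpha(1-\alpha)(K-1)^2/(8n^2)$ if $K\ll\sqrt n$, and to $\alpha(1-\alpha)/(4n)$ if $K\gg\sqrt n$.

## I. Introduction

A spectrum license specifies how a band may be used. The power limits in the 3.5 GHz band, for example, suit small-cells and exclude macro-cells. Other bands are reserved for indoor, fixed or satellite service. A service provider (SP) with several licenses must divide each band among the tiers in which it is permitted. In doing so it accounts for its own effect on prices, and so it holds bandwidth back from tiers where its market share is large.

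Chen, Berry, Honig and Subramanian [1] studied this behavior for two SPs that operate macro- and small-cells. They found that equilibrium welfare can fall below the best welfare that the restrictions allow, and that winner-take-all assignments did poorly in their examples. Their welfare bound compares the equilibrium with an *unrestricted* optimum. It therefore combines the cost of the restrictions with the cost of strategic behavior, and it tends to zero with the fraction of fixed users.

Restrictions are often needed to control interference, but ownership remains a policy choice. The usual way to prevent a winner-take-all outcome is a spectrum cap, which [1] lists among its future directions. We ask how much welfare a cap can guarantee.

### A. Contributions

We extend the model of [1] to any number of SPs, tiers and bands. Each tier has its own users, prices clear the market, and all users have the same $\alpha$-fair utility. A *cap of $1/n$*, with $n$ an integer, limits every SP to that fraction of each band. Loss is measured against a planner who obeys the same use restrictions.

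Table I illustrates the results for $\alpha=1/2$, the value used in the examples of [1].

**Table I.** Worst-case relative welfare loss for $\alpha=1/2$ and any number of SPs.

| Cap on each band | none | 1/2 | 1/3 | 1/4 |
|---|---|---|---|---|
| Any number of tiers (exact value, rounded) | 7.69% | 3.41% | 2.20% | 1.63% |
| Two tiers (upper bound) | 5.83% | 1.03% | 0.42% | 0.23% |

Our results are as follows.

1. *The exact guarantee of a cap.* For every $\alpha\in(0,1)$ and all integers $1\le n\le N$, we determine the worst-case efficiency over networks with any number of tiers. It has a closed form for $n\ge2$. Explicit networks approach this value, so no bound in terms of $\alpha$, $N$ and $n$ can be better.

2. *The form of the cap matters.* The worst case without a cap is approached by networks in which all SPs hold the same total bandwidth. A cap on total holdings therefore does not improve the guarantee.

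3. *A transition at $\sqrt n$ tiers.* Fix $\alpha$, leave $N$ unrestricted, and let $n$ grow. With $K\ge2$ tiers, the worst-case loss has order $\min\{K^2/n^2,\,1/n\}$. We find the leading constant on both sides of the transition. The main step is to show that, under a cap, no band is withheld across a wide gap in equilibrium prices.

### B. Related work

The closest work is [1] and its extended version [2]. They give a condition under which a two-tier duopoly attains the restricted optimum, and they bound the loss against the unrestricted optimum. Without restrictions, the two-tier equilibrium is efficient for $\alpha$-fair utilities [3]. To our knowledge, no welfare guarantee for spectrum caps was known in this model.

The bandwidth game is a multimarket Cournot game. Efficiency bounds for Cournot models appear in [4] for affine marginal costs and in [5] for a single market with convex demand. Uniqueness and computation of network Cournot equilibria are treated in [6], and firms with a capacity shared across markets in [7], [8]. Here each firm has several resources with different permitted uses, and the guarantee is expressed through limits on who owns them.

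The guarantee in Theorem 1 is proved by summing first-order conditions. This is the variational inequality method of Cominetti, Correa and Stier-Moses [9], who also relate inefficiency in routing to market concentration, and the local smoothness method of Roughgarden and Schoppmann [10]. We follow [10] in seeking an example that makes the summed inequality tight. The additional difficulty is that all SPs have the same technology and all holders of a band face the same restriction.

The principle that misallocation losses are quadratic in price distortions goes back to Harberger [11]; see also [12]. Theorem 3 identifies when the worst-case loss is quadratic in the cap.

Section II gives the model. Section III treats any number of tiers, Section IV treats a limited number, and Section V concludes. Proofs are in the appendices.

## II. System Model

### A. SPs

A *network* has $N$ SPs, $K$ tiers and finitely many bands. Band $b$ has width $B_b>0$ and may be used in a nonempty set $A_b$ of tiers. Every tier is permitted in some band. SP $i$ holds $B_{ib}\ge0$ of band $b$, with $\sum_iB_{ib}=B_b$. The network satisfies a cap of $1/n$ if

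$$B_{ib}\le B_b/n\qquad\text{for all }i,b.$$

Throughout, $n$ is an integer with $1\le n\le N$. The case $n=1$ imposes no cap.

SP $i$ chooses amounts $z_{ibk}\ge0$ for $k\in A_b$, with $\sum_kz_{ibk}=B_{ib}$. Its bandwidth in tier $k$ is $x_{ik}=\sum_bz_{ibk}$. We write $X_k=\sum_ix_{ik}$ for the total and $s_{ik}=x_{ik}/X_k$ for its share.

The restrictions are *nested* if every $A_b$ has the form $\{1,\dots,k\}$. This describes power limits when tiers are ordered by transmission power.

### B. Users

Tier $k$ serves its own users, of density $N_k>0$, with spectral efficiency $\lambda_k>0$. A user with rate $r$ has utility $r^{1-\alpha}/(1-\alpha)$, where $\alpha\in(0,1)$. We abbreviate $\beta=1-\alpha$.

At the market-clearing price, each user in tier $k$ receives rate $\lambda_kX_k/N_k$. The resulting price per unit of *bandwidth* is

$$p_k=w_kX_k^{-\alpha},\qquad w_k=N_k^{\alpha}\lambda_k^{\beta}.$$

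Any positive weights $w_k$ can be obtained by choosing the densities.

### C. SP and Planner Optimization

SP $i$ maximizes its revenue $\sum_kp_kx_{ik}$, where an empty tier contributes zero. Revenue is strictly increasing in each $x_{ik}$, so an SP would never leave bandwidth idle. Social welfare is the total utility

$$\mathrm{SW}=\frac1\beta\sum_kw_kX_k^{\beta}.$$

Let $\mathrm{SW}^*$ be its maximum over allocations that obey the use restrictions. This benchmark is denoted $\mathrm{SW}^*_{\rm w}$ in [1], and it does not depend on ownership.

### D. Bandwidth Game and Equilibrium

As in [1], the SPs first allocate bandwidth, and prices then clear the market. We study pure Nash equilibria of the allocation stage. The marginal revenue of SP $i$ in tier $k$ is

$$m_{ik}=p_k(1-\alpha s_{ik}).$$

The following lemma uses standard arguments for concave games [13].

**Lemma 1.** *An equilibrium exists, and all equilibria have the same amounts $x_{ik}$. An allocation is an equilibrium if and only if every $X_k$ is positive and*

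$$z_{ibk}>0\ \Longrightarrow\ m_{ik}=\max_{l\in A_b}m_{il}. \tag{1}$$

We write $\mathrm{SW}^{\rm NE}$ for equilibrium welfare.

The model of [1] has small-cells as tier 1, macro-cells as tier 2, $\lambda_1>\lambda_2$, and permitted sets $\{1\}$ and $\{1,2\}$. An SP's small-cell requirement is its holding in bands of the first kind. In [1], fixed users may also join macro-cells. Appendix A checks that this option changes neither the equilibrium nor the optimum.

## III. Spectrum Caps with Any Number of Tiers

Let $\mathrm{Eff}(\alpha,N,n)$ be the infimum of $\mathrm{SW}^{\rm NE}/\mathrm{SW}^*$ over all networks with $N$ SPs and a cap of $1/n$. For $0\le\theta<1$, define

$$\Gamma(\alpha,\theta)=\sup_T\ \Big(\mathbb E\big[(1-\theta T)^{-\beta/\alpha}\big]\Big)^{\alpha}\Big(1-\theta\,\mathbb E[T^2]\Big)^{\beta}, \tag{2}$$

where $T$ ranges over random variables with finitely many values in $[0,1]$.

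**Theorem 1 (Exact Guarantee of a Cap).** *Let $\alpha\in(0,1)$, let $1\le n\le N$ be integers, and set*

$$\theta=\frac{\alpha(N-n)}{n(N-\alpha)}.$$

*Then $\mathrm{Eff}(\alpha,N,n)=1/\Gamma(\alpha,\theta)$. If $\theta\le\alpha/(1+\alpha)$, which holds whenever $n\ge2$, then*

$$\mathrm{Eff}(\alpha,N,n)=\Big(\frac{1+\sqrt{1-\theta}}2\Big)^{1-\alpha}. \tag{3}$$

Optimal welfare is homogeneous of degree $1-\alpha$ in the widths of the bands. Formula (3) therefore says that strategic behavior costs, at worst, as much as shrinking every band by the factor $(1+\sqrt{1-\theta})/2$.

When $n=N$, every band is divided equally and there is no loss. For a fixed cap with $n\ge2$, the guarantee strictly worsens as $N$ grows, because ownership can differ more from one band to another. The variable $T$ in (2) measures concentration in a tier drawn in proportion to revenue.

Write $\mathrm{Eff}(\alpha,\infty,n)$ for the infimum over all $N$.

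**Corollary 1.** *For $n\ge2$,*

$$\mathrm{Eff}(\alpha,\infty,n)=\Big(\frac{1+\sqrt{1-\alpha/n}}2\Big)^{1-\alpha}.$$

*Without a cap, $\mathrm{Eff}(\alpha,\infty,1)=1/\Gamma(\alpha,\alpha)$. In particular, $\mathrm{Eff}(1/2,\infty,1)=12/13$.*

At $\alpha=1/2$, a winner-take-all assignment thus loses at most $1/13$ of the attainable welfare, whatever the numbers of SPs and tiers. The next proposition shows that two natural additional assumptions do not improve Theorem 1.

**Proposition 1.**

1. *For every $N$, the value $\mathrm{Eff}(\alpha,N,1)$ is approached by networks in which each band has one owner and each SP holds exactly $1/N$ of the total bandwidth.*
2. *For $n\ge2$, the value $\mathrm{Eff}(\alpha,2n,n)$ is approached by networks with nested restrictions.*

By the first part, a limit on total holdings gives no worst-case protection. By the second, power limits alone can produce a loss of order $1/n$.

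A loss of this order may be unexpected, since the SPs in these examples have shares, and hence markups, of order $1/n$. It arises from a long ladder of tiers with slowly increasing prices. The planner moves a constant fraction of each tier's bandwidth one step up and replaces it with a slightly larger amount from below. Almost every tier gains a fraction of order $1/n$.

## IV. Spectrum Caps with a Limited Number of Tiers

We now determine how many tiers such a loss requires. The cap constrains holdings, whereas markups depend on shares in individual tiers, which the SPs choose. The following proposition connects the cap to prices directly.

**Proposition 2 (Price Gaps).** *Consider an equilibrium under a cap of $1/n$. Let $P>0$, and suppose that no tier has a price in $[(1-\alpha/n)P,\,P)$. Let $U=\{k:p_k\ge P\}$. Then every band permitted in some tier of $U$ is used entirely within $U$.*

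A wide price gap is therefore caused by the restrictions, and the planner cannot move any more bandwidth above it. Only chains of narrow gaps contribute to the strategic loss.

**Theorem 2 (Guarantee with $K$ Tiers).** *Every network with at most $K$ tiers and a cap of $1/n$ satisfies*

$$\frac{\mathrm{SW}^{\rm NE}}{\mathrm{SW}^*}\ \ge\ \exp\Big(-\frac{1-\alpha}{8\alpha}(K-1)^2\ln^2\frac n{n-\alpha}\Big)\ \ge\ 1-\frac{\alpha(1-\alpha)(K-1)^2}{8(n-\alpha)^2}.$$

With $K=2$, this applies to the model of [1] with any number of SPs and gives the last row of Table I.

Let $\mathrm{Loss}(\alpha,n,K)$ be the supremum of $1-\mathrm{SW}^{\rm NE}/\mathrm{SW}^*$ over networks with at most $K$ tiers, any number of SPs, and a cap of $1/n$.

**Theorem 3 (Transition at $\sqrt n$ Tiers).** *Fix $\alpha\in(0,1)$, and take any sequence of pairs $(n,K)$ with $n\to\infty$ and $K\ge2$.*

1. *If $K/\sqrt n\to0$, then*
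$$\mathrm{Loss}(\alpha,n,K)\sim\frac{\alpha(1-\alpha)(K-1)^2}{8n^2}.$$
*Networks with $2n$ SPs and nested restrictions attain this asymptotically.*

2. *If $K/\sqrt n\to\infty$, then*
$$\mathrm{Loss}(\alpha,n,K)\sim\frac{\alpha(1-\alpha)}{4n}.$$

3. *In all cases, $\mathrm{Loss}(\alpha,n,K)=\Theta(\min\{K^2/n^2,\,1/n\})$.*

Each of our two guarantees is thus asymptotically sharp on one side of the transition. For large $n$, halving the cap divides the worst-case loss by four when there are few tiers, and by only two when there are many.

## V. Conclusions

We determined the welfare that a per-band cap of $1/n$ guarantees under $\alpha$-fair demand and arbitrary use restrictions. A cap on total holdings does not improve the worst case. A per-band cap does, at a rate that changes from quadratic to linear when the number of tiers passes $\sqrt n$.

These are worst-case statements. The networks that approach Theorem 1 have many tiers and widely spread prices, so Theorem 2 is often the better guide when there are few tiers. We have not determined the leading constant when $K$ is proportional to $\sqrt n$. For a cap strictly between $1/(n+1)$ and $1/n$, our results only place the guarantee between the two neighboring values. Utilities that differ across tiers and deployment costs also remain to be studied.

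## References

[1] C. Chen, R. A. Berry, M. L. Honig, and V. G. Subramanian, "The impact of small-cell bandwidth requirements on strategic operators," *IEEE DySPAN*, 2017. arXiv:1701.02384.

[2] C. Chen, R. A. Berry, M. L. Honig, and V. G. Subramanian, "Competitive resource allocation in HetNets: The impact of small-cell spectrum constraints and investment costs," arXiv:1704.05190, 2017.

[3] C. Chen, R. A. Berry, M. L. Honig, and V. G. Subramanian, "Bandwidth optimization in HetNets with competing service providers," *IEEE INFOCOM Workshops*, 2015.

[4] R. Johari and J. N. Tsitsiklis, "A scalable network resource allocation mechanism with bounded efficiency loss," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 5, 2006.

[5] J. N. Tsitsiklis and Y. Xu, "Efficiency loss in a Cournot oligopoly with convex market demand," arXiv:1203.6675, 2012.

[6] M. Abolhassani, M. Bateni, M. Hajiaghayi, H. Mahini, and A. Sawant, "Network Cournot competition," *WINE*, 2014. arXiv:1405.1794.

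[7] H. Alsabah, B. Bernard, A. Capponi, G. Iyengar, and J. Sethuraman, "Multiregional oligopoly with capacity constraints," *Management Science*, vol. 67, no. 8, 2021.

[8] R. Caldentey and M. B. Haugh, "Multimarket Cournot equilibria with heterogeneous resource-constrained firms," *Operations Research*, 2024.

[9] R. Cominetti, J. R. Correa, and N. E. Stier-Moses, "The impact of oligopolistic competition in networks," *Operations Research*, vol. 57, no. 6, 2009.

[10] T. Roughgarden and F. Schoppmann, "Local smoothness and the price of anarchy in splittable congestion games," *J. Economic Theory*, vol. 156, 2015.

[11] A. C. Harberger, "Monopoly and resource allocation," *American Economic Review*, vol. 44, no. 2, 1954.

[12] C.-T. Hsieh and P. J. Klenow, "Misallocation and manufacturing TFP in China and India," *Quarterly J. Economics*, vol. 124, no. 4, 2009.

[13] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave n-person games," *Econometrica*, vol. 33, no. 3, 1965.

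[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. American Statistical Association*, vol. 58, 1963.

## Appendix A: Proof of Lemma 1

Fix $y\ge0$, and write $X=x+y$ and $s=x/X$. The function $x\mapsto xX^{-\alpha}$ has derivative $X^{-\alpha}(1-\alpha s)>0$ and second derivative $-\alpha X^{-\alpha-1}(2-(1+\alpha)s)<0$. It is at most $X^\beta$, so it is jointly continuous at $x=y=0$. A game with compact convex strategy sets and continuous payoffs, each concave in the player's own strategy, has an equilibrium [13].

If $X_k=0$, a holder of a band permitted in tier $k$ can move a small amount $\delta$ there. It gains $w_k\delta^\beta$ and loses $O(\delta)$. Hence every $X_k$ is positive at equilibrium. Given this, (1) is the first-order condition, which is necessary and sufficient by concavity.

Let $x$ and $x'$ come from two equilibria, and put $\xi=x'-x$. By (1),

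$$\sum_{i,k}m_{ik}(x)\xi_{ik}\le0\le\sum_{i,k}m_{ik}(x')\xi_{ik}.$$

Let $\xi_k=(\xi_{ik})_i$, $s_k=(s_{ik})_i$ and $\Xi_k=\sum_i\xi_{ik}$. Along the segment from $x$ to $x'$, the derivative of $\sum_{i,k}m_{ik}\xi_{ik}$ is

$$-\sum_k\frac{\alpha p_k}{X_k}\Big[\|\xi_k\|^2+\Xi_k^2-(1+\alpha)\,\Xi_k\langle s_k,\xi_k\rangle\Big].$$

Since $|\langle s_k,\xi_k\rangle|\le\|\xi_k\|$ and $1+\alpha<2$, this is negative unless $\xi=0$. Therefore $x=x'$. ∎

*Relation to [1].* Suppose fixed users may join macro-cells. They do so only when small-cell rate would otherwise be more expensive, and then the two services have a common price. In that region an SP's revenue strictly increases with its total rate, so it gains by moving bandwidth to small-cells. No equilibrium lies in this region, and a deviation into it is dominated by a deviation to its boundary. Outside it, the payoffs agree with ours.

At an equilibrium of either game, the set $I$ of SPs with macro-cell bandwidth is nonempty, and $m_{i2}\ge m_{i1}$ for $i\in I$. Summing gives $p_2(|I|-\alpha)\ge p_1(|I|-\alpha)$. As $\lambda_1>\lambda_2$, small-cell rate is strictly cheaper. The two games thus agree near this point, and by concavity they have the same equilibria. The planner also gains nothing from the option, since bandwidth serving fixed users yields more rate in small-cells.

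## Appendix B: Proof of Theorem 1

From now on, $X_k$, $p_k$ and $s_{ik}$ are equilibrium values, and $R_k=p_kX_k$ is the revenue in tier $k$. If another allocation gives tier $k$ bandwidth $Z_k=r_kX_k$, its welfare satisfies

$$\frac{\mathrm{SW}}{\mathrm{SW}^{\rm NE}}=\frac{\sum_kR_kr_k^\beta}{\sum_kR_k}. \tag{4}$$

Put $c=1-\alpha/N$, so that $c\theta=\alpha(1/n-1/N)$.

### Step 1: The guarantee

Suppose an optimal allocation places $Z_{bk}$ of band $b$ in tier $k$. It is feasible for SP $i$ to place $(B_{ib}/B_b)Z_{bk}$ there. By (1),

$$\sum_{b,k}\frac{B_{ib}}{B_b}Z_{bk}\,m_{ik}\le\sum_kx_{ik}m_{ik}.$$

Summing over $i$ gives

$$\sum_{b,k}p_kZ_{bk}\Big(1-\alpha\sum_i\frac{B_{ib}}{B_b}s_{ik}\Big)\le\sum_kR_k\Big(1-\alpha\sum_is_{ik}^2\Big). \tag{5}$$

Write the sum of the $n$ largest shares in tier $k$ as $n/N+t_k(1-n/N)$, with $t_k\in[0,1]$. If $n=N$, take $t_k=0$. The weights $B_{ib}/B_b$ sum to one and are at most $1/n$, so

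$$\sum_i\frac{B_{ib}}{B_b}s_{ik}\le\frac1N+t_k\Big(\frac1n-\frac1N\Big).$$

Replacing the $n$ largest shares by their average, and the others by theirs, cannot increase the sum of squares. Hence

$$\sum_is_{ik}^2\ge\frac1N+t_k^2\Big(\frac1n-\frac1N\Big).$$

Draw tier $k$ with probability proportional to $R_k$, and set $T=t_k$ and $r=r_k$. Substituting the last two bounds into (5) and dividing by $c\sum_kR_k$ gives

$$\mathbb E[r(1-\theta T)]\le1-\theta\,\mathbb E[T^2].$$

By (4) and Hölder's inequality,

$$\frac{\mathrm{SW}^*}{\mathrm{SW}^{\rm NE}}=\mathbb E[r^\beta]\le\big(\mathbb E[r(1-\theta T)]\big)^\beta\big(\mathbb E[(1-\theta T)^{-\beta/\alpha}]\big)^\alpha\le\Gamma(\alpha,\theta).$$

### Step 2: Networks that approach the guarantee

If $n=N$, then $\Gamma=1$ and there is nothing to prove. Let $n<N$. Each tier will have $n$ *leaders* and $N-n$ *followers*, with individual shares

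$$s^+(t)=\frac1N+t\Big(\frac1n-\frac1N\Big),\qquad s^-(t)=\frac{1-t}N.$$

The $N$ shares sum to one, and

$$1-\alpha s^+=c(1-\theta t),\qquad ns^+(1-\alpha s^+)+(N-n)s^-(1-\alpha s^-)=c(1-\theta t^2). \tag{6}$$

Let $T$ take finitely many values $t_h$ with probabilities $\nu_h>0$, and write $s_h^\pm=s^\pm(t_h)$. The function $\ln\frac{1-\alpha s^-(t)}{1-\alpha s^+(t)}$ is continuous, strictly increasing, and zero at $t=0$. An arbitrarily small change in the $t_h$ makes its values positive and rational, and the expression in (2) is continuous in the $t_h$. We may therefore assume that

$$\frac{1-\alpha s_h^-}{1-\alpha s_h^+}=\rho^{d_h}$$

for some $\rho>1$ and positive integers $d_h$. Let $d=\max_hd_h$ and fix an integer $L>d$.

Choose groups $G_1,\dots,G_M$ of $n$ SPs such that each SP belongs to exactly $g=Mn/N$ groups. The $N$ cyclic intervals of length $n$ are one such choice.

*Tiers.* There is a tier $(\ell,j,h)$ for each level $1\le\ell\le L$, each $1\le j\le M$ and each $h$. Its leaders are the members of $G_j$, and its shares are $s_h^\pm$. Its price and bandwidth are

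$$p_{\ell h}=\frac{\rho^\ell}{1-\alpha s_h^+},\qquad X_{\ell h}=\frac{\nu_h}{p_{\ell h}}.$$

Choosing the weight $w=p_{\ell h}X_{\ell h}^\alpha$ makes this the market-clearing price. The tier has revenue $\nu_h$. Its leaders have marginal revenue $\rho^\ell$, and its followers have marginal revenue $\rho^{\ell+d_h}$. Set $X_{\ell h}=0$ for levels outside $1,\dots,L$.

*Bands.* For $1\le\ell\le L+d$, band $(\ell,j)$ is held by $G_j$. It is permitted in all existing tiers of the form $(\ell,j,h)$ or $(\ell-d_h,j',h)$, where $j'$ and $h$ are arbitrary. Each $i\in G_j$ uses this band to supply

- all of its bandwidth in the tiers $(\ell,j,h)$, and
- a fraction $1/g$ of its bandwidth in the tiers $(\ell-d_h,j',h)$ with $i\notin G_{j'}$.

Since each SP lies in $g$ groups, this supplies exactly the prescribed shares. We define each holding to be the amount so used. As $(M-g)/g=(N-n)/n$, every member of $G_j$ holds

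$$\sum_h\Big[s_h^+X_{\ell h}+\frac{N-n}n\,s_h^-X_{\ell-d_h,h}\Big]. \tag{7}$$

Bands of zero width are discarded. Each remaining band has $n$ equal holders, so the cap is satisfied.

*Equilibrium.* Consider a holder $i$ of band $(\ell,j)$. Its marginal revenue equals $\rho^\ell$ in every permitted tier, except the tiers $(\ell-d_h,j',h)$ with $i\in G_{j'}$. There its marginal revenue is smaller, and it does not use this band. Thus (1) holds.

*A better allocation.* Let $d<\ell\le L$. Then

$$X_{\ell h}=\rho^{-\ell}\nu_h(1-\alpha s_h^+),\qquad X_{\ell-d_h,h}=\rho^{-\ell}\nu_h(1-\alpha s_h^-).$$

By (6) and (7), band $(\ell,j)$ has width $c\rho^{-\ell}(1-\theta\,\mathbb E[T^2])$. From this band, give tier $(\ell,j,h)$ the amount $r_hX_{\ell h}$, where

$$r_h=\frac{1-\theta\,\mathbb E[T^2]}{\mathbb E[(1-\theta T)^{-\beta/\alpha}]}\,(1-\theta t_h)^{-1/\alpha}.$$

This uses $c\rho^{-\ell}\sum_h\nu_hr_h(1-\theta t_h)$, which is exactly the width of the band. Allocate the other bands arbitrarily. Counting only the levels $d<\ell\le L$ in (4), we obtain

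$$\frac{\mathrm{SW}^*}{\mathrm{SW}^{\rm NE}}\ge\frac{L-d}L\sum_h\nu_hr_h^\beta=\frac{L-d}L\big(\mathbb E[(1-\theta T)^{-\beta/\alpha}]\big)^\alpha\big(1-\theta\,\mathbb E[T^2]\big)^\beta.$$

Letting $L\to\infty$ and taking the supremum over $T$ proves $\mathrm{Eff}=1/\Gamma$.

### Step 3: The closed form

The case $\theta=0$ is immediate, so let $0<\theta\le\alpha/(1+\alpha)$. Define $f(u)=(1-\theta\sqrt u)^{-\beta/\alpha}$. For $t=\sqrt u>0$,

$$f'(u)=\frac{\beta\theta}{2\alpha\,t(1-\theta t)^{1/\alpha}}.$$

The denominator increases in $t$ as long as $\theta t\le\alpha/(1+\alpha)$. Hence $f$ is concave on $[0,1]$. By Jensen's inequality, replacing $T$ with the constant $\sqrt{\mathbb E[T^2]}$ cannot decrease the expression in (2). Therefore

$$\Gamma(\alpha,\theta)=\max_{0\le t\le1}\Big(\frac{1-\theta t^2}{1-\theta t}\Big)^\beta.$$

Let $t_*=1/(1+\sqrt{1-\theta})$, which satisfies $2t_*-1=\theta t_*^2$. Then

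$$2t_*(1-\theta t)-(1-\theta t^2)=\theta(t-t_*)^2. \tag{8}$$

So $\Gamma=(2t_*)^\beta$, which is (3). Finally, $n\ge2$ implies $\theta\le\alpha/n\le\alpha/(1+\alpha)$. ∎

## Appendix C: Proof of Corollary 1

Adding an SP with no holdings changes nothing, so $\mathrm{Eff}(\alpha,N,n)$ is nonincreasing in $N$. As $N\to\infty$, we have $\theta\to\alpha/n$. The expression in (2) is continuous in $\theta\in[0,\alpha]$, uniformly in $T$. This proves the two general formulas.

Now let $\alpha=\theta=1/2$. For $t\in[0,1]$,

$$(10+8t^2)(1-t/2)-9=(1-t)(1-2t)^2\ge0.$$

With $u=\mathbb E[T^2]$, it follows that

$$\mathbb E\Big[\frac1{1-T/2}\Big]\Big(1-\frac u2\Big)\le\frac{(10+8u)(1-u/2)}9=\frac{169}{144}-\frac49\Big(u-\frac38\Big)^2.$$

The value $169/144$ is attained when $T=1/2$ with probability $5/6$ and $T=1$ otherwise. Thus $\Gamma(1/2,1/2)=13/12$. ∎

## Appendix D: Proof of Proposition 1

For the first part, the case $N=1$ is immediate. Otherwise, use Step 2 of Appendix B with $G_j=\{j\}$. Each band has one owner. Since (7) does not depend on $j$, all SPs have the same total holding.

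For the second part, we define a *chain network*, which is also used in Appendix G. Fix $\eta\in(0,1/2)$ and any positive numbers $X_1,\dots,X_K$. Divide $2n$ SPs into groups $0$ and $1$, each of size $n$. In tier $k$, each member of group $k\bmod2$ has share $(1-\eta)/n$, and every other SP has share $\eta/n$. Choose the weights $w_k$ so that

$$p_k=\rho^{k-1},\qquad\rho=\frac{n-\alpha\eta}{n-\alpha(1-\eta)}>1.$$

Put $\mu_k=\rho^{k-1}(1-\alpha(1-\eta)/n)$. In tier $k$, group $k\bmod2$ has marginal revenue $\mu_k$, and the other group has $\mu_{k+1}$.

For $1\le b\le K+1$, band $b$ is held equally by group $b\bmod2$ and is permitted in tiers $1,\dots,\min\{b,K\}$. It supplies that group's bandwidth in tiers $b-1$ and $b$. Its width is $\eta X_{b-1}+(1-\eta)X_b$, where $X_0=X_{K+1}=0$. Its holders have marginal revenue $\mu_b$ where they use it, and at most $\mu_b$ in the other permitted tiers. So (1) holds, the cap is satisfied, and the restrictions are nested.

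Now take $\eta=(1-t_*)/2$ and $X_k=1/p_k$. All tiers have revenue one, and the shares are $s^\pm(t_*)$ for $N=2n$. For $2\le b\le K$, assign all of band $b$ to tier $b$. By (6) and (8), that tier then has at least

$$1-\eta+\eta\rho=\frac{1-\theta t_*^2}{1-\theta t_*}=2t_*$$

times its equilibrium bandwidth. Hence $\mathrm{SW}^*/\mathrm{SW}^{\rm NE}\ge(1-1/K)(2t_*)^\beta$. Letting $K\to\infty$ completes the proof. ∎

## Appendix E: Proof of Proposition 2

Let $P'=(1-\alpha/n)P$. For $k\in U$, define

$$J_k=\{i:m_{ik}<P'\}.$$

Since $p_k\ge P$, every $i\in J_k$ has $s_{ik}>1/n$. In particular, $|J_k|<n$. Let $\psi(j)=j/(n-j)$, which is increasing for $0\le j<n$. Then

$$\sum_{i\in J_k}x_{ik}\ge\psi(|J_k|)\sum_{i\notin J_k}x_{ik}, \tag{9}$$

with strict inequality whenever $J_k$ is nonempty.

In the rest of the proof, $b$ ranges over bands with $A_b\cap U\ne\emptyset$. Define

$$I_b=\bigcap_{k\in A_b\cap U}J_k.$$

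An SP $i\notin I_b$ has marginal revenue at least $P'$ in some tier of $A_b$. Outside $U$, all marginal revenues satisfy $m_{ik}\le p_k<P'$. By (1), we obtain the following fact.

$(\ast)$ An SP $i\notin I_b$ uses band $b$ only in tiers $k\in U$ with $i\notin J_k$.

We now count bandwidth:

$$\sum_{k\in U}\sum_{i\in J_k}x_{ik}\ \le\ \sum_b\sum_{i\in I_b}B_{ib}\ \le\ \sum_b\psi(|I_b|)\sum_{i\notin I_b}B_{ib}\ \le\ \sum_{k\in U}\psi(|J_k|)\sum_{i\notin J_k}x_{ik}.$$

The first inequality holds because, by $(\ast)$, an SP $i\in J_k$ that uses band $b$ in tier $k$ belongs to $I_b$. The second holds because the cap gives the SPs in $I_b$ at most the fraction $|I_b|/n$ of band $b$. The third uses $(\ast)$ again, together with $|I_b|\le|J_k|$ for $k\in A_b\cap U$.

Comparing with (9), every $J_k$ is empty. Hence every $I_b$ is empty, and $(\ast)$ gives the claim. ∎

## Appendix F: Proof of Theorem 2

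Order the tiers by increasing price. Cut between consecutive tiers whenever the lower price is less than $1-\alpha/n$ times the higher one. This gives blocks $C_1,\dots,C_q$. Within each block, the values $\ln p_k$ lie in an interval of length

$$D=(K-1)\ln\frac n{n-\alpha}.$$

Let $Z_k=r_kX_k$ be the optimal bandwidths, and let $U_j=C_j\cup\dots\cup C_q$. Then

$$\sum_{k\in U_j}(Z_k-X_k)\le0\qquad\text{for all }j. \tag{10}$$

For $j=1$ this holds because the equilibrium uses all bandwidth. For $j>1$ it follows from Proposition 2, with $P$ the lowest price in $C_j$.

Let $\mathbb E_j$ denote the average over $C_j$ with weights proportional to $R_k$, and define

$$\pi_j=\Big(\frac{\mathbb E_j[p^{\beta/\alpha}]}{\mathbb E_j[p^{-1}]}\Big)^\alpha.$$

Since $p^{\beta/\alpha}=p^{-1}p^{1/\alpha}$, the number $\pi_j^{1/\alpha}$ is a weighted average of $p_k^{1/\alpha}$ over $C_j$. Thus $\pi_j$ lies in the price range of $C_j$, and the $\pi_j$ increase with $j$. Multiply (10) by $\pi_j-\pi_{j-1}$, with $\pi_0=0$, and sum. This gives

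$$\sum_j\pi_j\sum_{k\in C_j}Z_k\le\sum_j\pi_j\sum_{k\in C_j}X_k. \tag{11}$$

For $k\in C_j$, the weighted arithmetic-geometric mean inequality gives

$$r_k^\beta\le\beta\,\frac{\pi_j}{p_k}\,r_k+\alpha\Big(\frac{p_k}{\pi_j}\Big)^{\beta/\alpha}.$$

Multiply by $R_k$, sum over $k$, and apply (11):

$$\begin{aligned}\sum_kR_kr_k^\beta&\le\sum_j\Big(\sum_{k\in C_j}R_k\Big)\Big(\beta\pi_j\,\mathbb E_j[p^{-1}]+\alpha\pi_j^{-\beta/\alpha}\,\mathbb E_j[p^{\beta/\alpha}]\Big)\\&=\sum_j\Big(\sum_{k\in C_j}R_k\Big)\big(\mathbb E_j[p^{\beta/\alpha}]\big)^\alpha\big(\mathbb E_j[p^{-1}]\big)^\beta.\end{aligned}$$

Hoeffding's lemma [14] states that if $Y$ takes values in an interval of length $D$, then $\ln\mathbb E[e^{aY}]\le a\,\mathbb E[Y]+a^2D^2/8$ for every real $a$. Apply it to $Y=\ln p$ with $a=\beta/\alpha$ and with $a=-1$. The linear terms cancel, leaving

$$\alpha\ln\mathbb E_j[p^{\beta/\alpha}]+\beta\ln\mathbb E_j[p^{-1}]\le\Big(\frac{\beta^2}\alpha+\beta\Big)\frac{D^2}8=\frac{\beta D^2}{8\alpha}.$$

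With (4), this proves the first inequality of the theorem. The second follows from $e^{-v}\ge1-v$ and $\ln\frac n{n-\alpha}\le\frac\alpha{n-\alpha}$. ∎

## Appendix G: Proof of Theorem 3

Theorem 2 gives the upper bound in part 1. Corollary 1 gives the upper bound in part 2, because

$$1-\Big(\frac{1+\sqrt{1-\alpha/n}}2\Big)^\beta\sim\frac{\alpha\beta}{4n}.$$

Both bounds hold for every $K$, so together they give the upper bound in part 3. It remains to prove the lower bounds.

*Part 1.* Fix $\eta\in(0,1/2)$. Take the chain network of Appendix D with

$$X_1=X_K=1,\qquad X_k=\frac K{\eta n}\quad(1<k<K).$$

Put $D=\ln p_K=(K-1)\ln\rho$. Then $D\sim(1-2\eta)\alpha(K-1)/n$, which tends to zero. Since $K^2/n\to0$,

$$\sum_kR_k=1+e^D+O(K^2/n)=2+o(1).$$

Let $\Delta=D/(2\alpha)$. For large $n$ we have $\Delta\le\min\{\eta,K/n\}$, so $\Delta\le\eta X_k$ for all $k$. The planner can therefore move $\Delta$ of band $b$ from tier $b-1$ to tier $b$, for every $b=2,\dots,K$. Tier 1 loses $\Delta$, tier $K$ gains $\Delta$, and the other tiers are unchanged. The numerator in (4) increases by

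$$(1-\Delta)^\beta-1+e^D\big((1+\Delta)^\beta-1\big)=\beta D\Delta-\alpha\beta\Delta^2+O(D^3)=(1+o(1))\frac{\beta D^2}{4\alpha}.$$

It follows that

$$\mathrm{Loss}(\alpha,n,K)\ge(1-o(1))(1-2\eta)^2\,\frac{\alpha\beta(K-1)^2}{8n^2}.$$

Letting $\eta\to0$ proves part 1.

*Part 2.* Fix an integer $M\ge2$ and $\eta\in(0,1/2)$. Use Step 2 of Appendix B with $N=Mn$, with $M$ disjoint groups, and with $T\equiv1/2$ and $d=1$. Take $L=\lfloor K/M\rfloor$ levels. There are at most $K$ tiers, each with revenue one, and $L/\sqrt n\to\infty$.

The followers in each tier have total share $\sigma=(M-1)/(2M)$. Since $s^+-s^-=1/(2n)$, we have $\rho-1\sim\alpha/(2n)$. Let $X_\ell$ be the bandwidth of one tier at level $\ell$, so that $X_\ell=\rho X_{\ell+1}$ for $\ell<L$. At equilibrium, band $(\ell+1,j)$ supplies a total of $\sigma X_\ell$ to the tiers at level $\ell$.

Define

$$\phi_\ell=\min\Big\{1,\ \frac\ell{\eta L},\ \frac{L-\ell}{\eta L}\Big\},\qquad0\le\ell\le L.$$

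For $1\le\ell<L$ and every $j$, take the fraction $\phi_\ell$ of what band $(\ell+1,j)$ supplies to each tier at level $\ell$. Move it to the tier at level $\ell+1$ led by $G_j$. Since $\phi_0=\phi_L=0$, the bandwidth of every tier at level $\ell$ is multiplied by

$$r_\ell=1+\sigma(\rho\phi_{\ell-1}-\phi_\ell).$$

Summing over levels gives

$$\frac1L\sum_{\ell=1}^L(r_\ell-1)=\frac{\sigma(\rho-1)}L\sum_{\ell=1}^{L}\phi_\ell=(1-\eta+o(1))\,\frac{\sigma\alpha}{2n}.$$

Also, $|r_\ell-1|\le\rho-1+1/(\eta L)$, so $(r_\ell-1)^2=o(1/n)$ uniformly in $\ell$. By (4) and a Taylor expansion,

$$\frac{\mathrm{SW}^*}{\mathrm{SW}^{\rm NE}}\ge\frac1L\sum_{\ell=1}^Lr_\ell^\beta=1+(1-\eta)\Big(1-\frac1M\Big)\frac{\alpha\beta}{4n}+o(1/n).$$

Letting $\eta\to0$ and $M\to\infty$ proves part 2.

*Part 3.* There are $\kappa>0$ and $n_0$, depending only on $\alpha$, such that

$$\mathrm{Loss}(\alpha,n,K)\ge\frac{\alpha\beta(K-1)^2}{16n^2}\qquad\text{whenever }n\ge n_0\text{ and }2\le K\le\kappa\sqrt n.$$

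Otherwise there would be a sequence of violations with $n\to\infty$ and $K/\sqrt n\to0$, contradicting part 1. For $K>\kappa\sqrt n$, use the fact that $\mathrm{Loss}$ is nondecreasing in $K$. Applying the last bound at $\lfloor\kappa\sqrt n\rfloor$ then gives a loss of order at least $1/n$. ∎
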